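# A SHORT PROOF OF THE STABILITY BOUND FOR AVERAGED CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

Freund, Mansour and Schapire analyzed a binary classifier in which every hypothesis votes with a weight exponential in its training error. Their central theorem concerns i.i.d. data and a learning rate fixed in advance. It says that, at any given instance, the log ratio of the votes is close to a deterministic value, with a tail bound that does not involve the hypothesis class. We prove this theorem, with its original constants, from a single moment estimate, obtained by applying Jensen's inequality to a power function. McDiarmid's inequality and the two bounds on expectations in the original proof are not needed. We also give short derivations of the resulting guarantees on mistakes and abstentions. The same proofs cover finite classes and, under joint measurability, infinite classes equipped with a probability measure.

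**1. Introduction.** A learner who holds $m$ labeled examples and a class $\mathcal H$ of binary hypotheses need not commit to any one hypothesis. It can give each $h$ the weight $e^{-\eta\hat\varepsilon(h)}$, where $\hat\varepsilon(h)$ is the training error, take a vote, and abstain if the vote is close. The weights are those of Littlestone and Warmuth [8]. Freund, Mansour and Schapire [4] showed that the scaled log ratio $\hat\ell(x)$ of the two sides of the vote stays near the value $\ell(x)$ that the true errors would give, however large $\mathcal H$ may be. This is Theorem 1 of [4], and the reliability of their classifier rests on it.

The original proof studies the logarithm of the total weight on one side of the vote, using three separate estimates. A replace-one-example calculation and McDiarmid's inequality [10] place this logarithm near its mean. Convexity of the log-sum-exp function, derived from Hölder's inequality, bounds the mean from below. Jensen's inequality and Hoeffding's lemma bound the mean from above. For infinite classes, [4] adds a discretization argument to the second estimate.

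The proof given here never considers that mean. The ratio of the empirical total weight to the true total weight is an average, with *nonrandom* coefficients, of terms that each involve one hypothesis. A convex power of this average is at most the average of the powers, whose expectations are binomial moment generating functions. A large power gives the upper tail and a negative power gives the lower tail. Nothing is assumed beyond calculus and the inequalities of Jensen and Markov.

The ingredients have a history. The first power of the ratio is already estimated inside the proof of Lemma 2 of [4]. Our contribution is to observe that leaving the power free makes the rest of that proof unnecessary. Hoeffding [6, Section 5] used convexity to bound exponential moments of averages of dependent variables. Averaging exponential moments over a data-independent distribution on hypotheses is basic to PAC-Bayesian analysis [9], and taking that distribution proportional to $e^{-\eta\varepsilon(h)}$ is Catoni's localization [3]. Among later works, Balsubramani [1] surveys the guarantees of [4], and Balsubramani and Freund [2] obtain sharper ones for a different, transductive rule. We know of no earlier proof of the stability theorem other than the original.

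Section 2 fixes notation, and Section 3 contains the whole proof of the stability theorem. Section 4 compares the vote with the best hypothesis. Section 5 draws consequences and sharpens the tail bound, and Section 6 treats infinite classes. The parameter $\eta$ is always chosen before the sample is seen; we do not revisit the supplementary bounds of [4, Section 6] that are uniform in $\eta$.

**2. The algorithm.** Let $D$ be a distribution on $X\times\{-1,+1\}$, and let $S$ consist of $m$ independent draws from $D$. Until Section 6, $\mathcal H$ is a finite nonempty set of measurable maps from $X$ to $\{-1,+1\}$. Write $\varepsilon(h)=\Pr_D[h(x)\ne y]$, and write $\hat\varepsilon(h)$ for the fraction of $S$ that $h$ mislabels.

Fix $\eta>0$. The true and empirical weights of a set $\mathcal K\subseteq\mathcal H$ are

$$Z(\mathcal K)=\sum_{h\in\mathcal K}e^{-\eta\varepsilon(h)},\qquad \hat Z(\mathcal K)=\sum_{h\in\mathcal K}e^{-\eta\hat\varepsilon(h)}.$$

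An instance $x$ splits the class into the sets $\mathcal H_s=\{h:h(x)=s\}$, $s=\pm1$. Its *true* and *empirical log ratios* are

$$\ell(x)=\frac1\eta\ln\frac{Z(\mathcal H_{+1})}{Z(\mathcal H_{-1})},\qquad \hat\ell(x)=\frac1\eta\ln\frac{\hat Z(\mathcal H_{+1})}{\hat Z(\mathcal H_{-1})}.$$

Given a threshold $\Delta\ge0$, the classifier outputs $\hat p(x)=\operatorname{sign}(\hat\ell(x))$ if $|\hat\ell(x)|>\Delta$. Otherwise it abstains, which is written $\hat p(x)=0$.

If one side of the vote is empty, the two log ratios have the same infinite value for every sample, and we read their difference as zero. We let $\operatorname{sign}(0)$ be either of the two labels. Section 5 shows that the results also hold with $\operatorname{sign}(0)=0$.

**3. Analysis of the algorithm.** The following are Theorems 1 and 2 of [4]. The first is the stability theorem.

THEOREM 1. *For every $D$, every instance $x$, all $\lambda,\eta>0$ and each $s\in\{-1,+1\}$,*

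$$\Pr_{S\sim D^m}\Big[s\big(\ell(x)-\hat\ell(x)\big)\ge2\lambda+\frac{\eta}{8m}\Big]\le2e^{-2\lambda^2m}.$$

The second says that the classifier seldom contradicts the vote based on true errors.

THEOREM 2. *Let $0<\delta<1$, $\eta>0$ and*

$$\Delta=2\sqrt{\frac{\ln(\sqrt2/\delta)}{m}}+\frac{\eta}{8m}.$$

*With probability at least $1-\delta$ over $S$,*

$$\Pr_{(x,y)\sim D}\big[\hat p(x)\ne0\text{ and }\hat p(x)\ne\operatorname{sign}(\ell(x))\big]\le\delta.$$

The only fact we use about the sample is Hoeffding's bound [6] for a single hypothesis:

$$\mathrm E\,e^{t(\varepsilon(h)-\hat\varepsilon(h))}\le e^{t^2/8m}\qquad\text{for all real }t.\tag{1}$$

To verify it, put $\varepsilon=\varepsilon(h)$ and $\psi(u)=\ln(1-\varepsilon+\varepsilon e^u)$. Then $\psi(0)=0$, $\psi'(0)=\varepsilon$ and $\psi''=\psi'(1-\psi')\le1/4$, so $\psi(u)\le\varepsilon u+u^2/8$. The left side of (1) equals $\exp(t\varepsilon+m\psi(-t/m))$, and (1) follows.

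For nonempty $\mathcal K\subseteq\mathcal H$, define

$$G(\mathcal K)=\frac1\eta\ln\frac{\hat Z(\mathcal K)}{Z(\mathcal K)}.$$

Outside the interval $0<t<\eta$, this variable obeys the same bound as a single hypothesis.

LEMMA 1. *If $t\le0$ or $t\ge\eta$, then $\mathrm E\,e^{tG(\mathcal K)}\le e^{t^2/8m}$.*

PROOF. The numbers $q(h)=e^{-\eta\varepsilon(h)}/Z(\mathcal K)$, $h\in\mathcal K$, sum to one and do not depend on $S$. For the stated values of $t$, the function $z\mapsto z^{t/\eta}$ is convex on $(0,\infty)$. Hence

$$e^{tG(\mathcal K)}=\Big(\sum_{h\in\mathcal K}q(h)\,e^{\eta(\varepsilon(h)-\hat\varepsilon(h))}\Big)^{t/\eta}\le\sum_{h\in\mathcal K}q(h)\,e^{t(\varepsilon(h)-\hat\varepsilon(h))}.$$

Take expectations and apply (1). □

PROOF OF THEOREM 1. We may assume that both sides of the vote are nonempty. By definition,

$$s\big(\ell(x)-\hat\ell(x)\big)=G(\mathcal H_{-s})-G(\mathcal H_s).\tag{2}$$

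The event in the theorem therefore requires $G(\mathcal H_{-s})\ge\lambda+\eta/8m$ or $G(\mathcal H_s)\le-\lambda$. Markov's inequality and Lemma 1, with $t=4m\lambda+\eta$, give

$$\Pr\Big[G(\mathcal H_{-s})\ge\lambda+\frac\eta{8m}\Big]\le\exp\Big(\frac{t^2}{8m}-t\lambda-\frac{t\eta}{8m}\Big)=e^{-t\lambda/2}\le e^{-2\lambda^2m}.$$

With $t=-4m\lambda$, they give

$$\Pr\big[G(\mathcal H_s)\le-\lambda\big]\le\exp\Big(\frac{t^2}{8m}+t\lambda\Big)=e^{-2\lambda^2m}.$$

Add the two bounds. □

The passage to a random instance is the averaging argument of [4].

PROOF OF THEOREM 2. Take $\lambda=\sqrt{\ln(\sqrt2/\delta)/m}$, so that the bound in Theorem 1 is $\delta^2$. Let $s(x,y)\in\{-1,+1\}$ be any measurable function that does not depend on $S$. By Theorem 1 and Fubini's theorem, the left side of

$$\Pr_{(x,y)\sim D}\big[s(x,y)\big(\ell(x)-\hat\ell(x)\big)\ge\Delta\big]\le\delta\tag{3}$$

has expectation at most $\delta^2$. By Markov's inequality, (3) holds with probability at least $1-\delta$.

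Now choose $s=\operatorname{sign}(\ell(x))$. If $\hat p(x)=-s$, then $s\hat\ell(x)<-\Delta$ and $s\ell(x)\ge0$, so $(x,y)$ belongs to the event in (3). □

**4. Performance relative to the best hypothesis.** It remains to see that $\ell$ itself predicts well. Let $\epsilon=\min_{h\in\mathcal H}\varepsilon(h)$.

THEOREM 3. *For finite $\mathcal H$, every $\eta>0$ and every $\Delta\ge0$,*

$$\Pr_{(x,y)\sim D}\big[y\ell(x)\le2\Delta\big]\le\big(1+e^{2\Delta\eta}\big)\Big(\epsilon+\frac{\ln|\mathcal H|}{\eta}\Big).$$

PROOF. Let $q(h)=e^{-\eta\varepsilon(h)}/Z(\mathcal H)$, and let $W(x,y)$ be the $q$-mass of the hypotheses with $h(x)\ne y$. Since $e^{\eta y\ell(x)}=(1-W)/W$, the event in question is $W\ge1/(1+e^{2\Delta\eta})$. By Markov's inequality, its probability is at most $(1+e^{2\Delta\eta})\,\mathrm E_DW$. Finally, $\mathrm E_DW=\sum_hq(h)\varepsilon(h)$, so Jensen's inequality gives

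$$e^{\eta\,\mathrm E_DW}\le\sum_hq(h)e^{\eta\varepsilon(h)}=\frac{|\mathcal H|}{Z(\mathcal H)}\le|\mathcal H|\,e^{\eta\epsilon}.\qquad\square$$

Theorem 4 of [4] assumes $\Delta\eta\le1/2$ and $\gamma\ge\ln(8|\mathcal H|)/\eta$, and bounds the same probability by

$$\big(1+e^{2\Delta\eta}\big)\big(1+2|\mathcal H|e^{\eta(2\Delta-\gamma)}\big)(\epsilon+\gamma).$$

That bound is larger, so it follows from Theorem 3.

Both steps above are standard. The first is the usual comparison of a majority vote with a randomly drawn voter [5, 7], and the second is the usual bound on the mean error under exponential weights. In [4] the first step is applied to a subclass of hypotheses with small error. Applying it to all of $\mathcal H$ saves accounting for the remainder.

**5. Discussion.** The two preceding sections combine into guarantees for the classifier. The first bound below counts mistakes, and the second counts mistakes and abstentions together.

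COROLLARY 1. *Let $\mathcal H$ be finite, and let $\delta,\eta,\Delta$ be as in Theorem 2. With probability at least $1-\delta$ over $S$, both of the following hold:*

$$\Pr_D[\hat p(x)=-y]\le2\Big(\epsilon+\frac{\ln|\mathcal H|}\eta\Big)+\delta,$$

$$\Pr_D[\hat p(x)\ne y]\le\big(1+e^{2\Delta\eta}\big)\Big(\epsilon+\frac{\ln|\mathcal H|}\eta\Big)+\delta.$$

PROOF. Use (3) with $s(x,y)=y$. Outside a set of $D$-measure at most $\delta$, we then have $y\ell(x)\le y\hat\ell(x)+\Delta$. For such examples, $\hat p(x)=-y$ implies $y\ell(x)\le0$, and $\hat p(x)\ne y$ implies $y\ell(x)\le2\Delta$. Apply Theorem 3 to each event. □

The rate chosen in [4] is $\eta=\ln(8|\mathcal H|)\,m^{1/2-\theta}$ with $0<\theta<1/2$. It makes $\ln|\mathcal H|/\eta\le m^{\theta-1/2}$, so the size of the class drops out of the mistake bound. Put $L=\ln(\sqrt2/\delta)$, which exceeds $1/3$. If $m^\theta\ge8\sqrt L\,\ln(8|\mathcal H|)$, then $\Delta\eta\le1/4+1/(512L)<0.26$, and so $1+e^{2\Delta\eta}<3$. Thus Theorem 3 also yields both parts of Corollary 1 of [4].

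Lemma 1 gives somewhat more than Theorem 1. The leading factor 2 can be removed, and the term $\eta/8m$ disappears when $\eta\le4m\lambda$. Write $u_+=\max(u,0)$.

THEOREM 4. *Under the assumptions of Theorem 1,*

$$\Pr_{S\sim D^m}\Big[s\big(\ell(x)-\hat\ell(x)\big)\ge2\lambda+\frac{(\eta-4m\lambda)_+}{8m}\Big]\le e^{-2\lambda^2m}.$$

PROOF. Again assume that both sides of the vote are nonempty. Put $b=4m\lambda$ and $a=\max(b,\eta)$. Jensen's inequality and Lemma 1 give

$$\mathrm E\,e^{bG(\mathcal H_{-s})}\le\big(\mathrm E\,e^{aG(\mathcal H_{-s})}\big)^{b/a}\le e^{ab/8m},\qquad \mathrm E\,e^{-bG(\mathcal H_s)}\le e^{b^2/8m}.$$

By (2) and the Cauchy–Schwarz inequality,

$$\mathrm E\exp\Big(\frac b2\,s\big(\ell(x)-\hat\ell(x)\big)\Big)\le\exp\Big(\frac b2\cdot\frac{a+b}{8m}\Big).$$

The threshold in the theorem equals $\lambda+(a+b)/8m$. Markov's inequality therefore bounds the probability by $e^{-b\lambda/2}=e^{-2\lambda^2m}$. □

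This also proves Theorem 2 under the convention $\operatorname{sign}(0)=0$. At an instance with $\ell(x)=0$, Theorem 4 applied with both signs gives $\Pr_S[\hat p(x)\ne0]\le2e^{-2\lambda^2m}=\delta^2$. The event in Theorem 2 thus has probability at most $\delta^2$ over $S$ at every instance, and the same averaging argument applies.

The proofs of Theorems 1 and 4 use the sample only through (1). They remain valid for any estimates $\hat\varepsilon(h)$ that satisfy (1), whatever their joint distribution. For example, the estimation errors could be centered Gaussian variables of variance at most $1/(4m)$, with arbitrary dependence between hypotheses.

**6. Infinite hypothesis classes.** As in [4, Section 7], equip $\mathcal H$ with a probability measure $\mu$ that does not depend on $S$. Assume that $(h,x)\mapsto h(x)$ is jointly measurable. This justifies exchanging integrals over hypotheses and examples, an exchange that the original proof also makes. Define the log ratios from

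$$Z(\mathcal K)=\int_{\mathcal K}e^{-\eta\varepsilon(h)}\,d\mu,\qquad\hat Z(\mathcal K)=\int_{\mathcal K}e^{-\eta\hat\varepsilon(h)}\,d\mu,$$

and treat sets of measure zero as empty.

In Lemma 1, $q$ becomes the probability measure $e^{-\eta\varepsilon(h)}d\mu/Z(\mathcal K)$ on $\mathcal K$. Jensen's inequality is still applied to a function of one real variable, so no discretization is needed. Theorems 1, 2 and 4 hold with the same proofs.

For Theorem 3, take any $\epsilon$ such that $V_\epsilon=\mu\{h:\varepsilon(h)\le\epsilon\}$ is positive. The last display in its proof becomes

$$e^{\eta\,\mathrm E_DW}\le\frac1{Z(\mathcal H)}\le\frac{e^{\eta\epsilon}}{V_\epsilon}.$$

Hence Theorem 3 and Corollary 1 hold with $1/V_\epsilon$ in place of $|\mathcal H|$. This implies Theorem 7 of [4].

**7. Conclusions.** The hypothesis class is absent from the stability bound because $\hat Z/Z$ is a convex combination with fixed coefficients. Its moments of order at least one, and those of negative order, can be no larger than the largest corresponding moment of a single term. Powers strictly between zero and one are not convex, and avoiding them is the sole source of the term $\eta/8m$ in the proof.
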